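# Sharp power-law step sizes for a viscosity forward–backward algorithm in uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho, Latif and Qin studied, in Hilbert spaces, a viscosity algorithm for finding a zero of $A+B$ that is also a fixed point of a strict pseudocontraction. Here $A$ is an everywhere defined inverse strongly accretive mapping and $B$ is $m$-accretive. We prove strong convergence in every uniformly smooth Banach space, under conditions on the control sequences that reduce in Hilbert spaces to those used in their proof. The main tool is the estimate $1+o(t^3)$ for the Lipschitz constant of $I-tA$. For step sizes of order $n^{-a}$ and viscosity weights of order $n^{-b}$ we find the exact range of convergence. It is $a<b\le\min\{1,3a\}$ for the class of all uniformly smooth spaces, and $a<b\le1$, $b<\frac{4-p}{2-p}\,a$ for $\ell^p$ and $L^p(0,1)$ with $1<p<2$.

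**Keywords:** Accretive operator, strict pseudocontraction, viscosity approximation, forward–backward splitting, uniformly smooth Banach space.

**2020 MSC:** 47H06, 47H09, 47J25, 47J26.

## 1. Introduction and Preliminaries

Throughout, $X$ is a real uniformly smooth Banach space, $J$ is its normalized duality mapping, and $C\subset X$ is nonempty, closed and convex. The space $X$ is reflexive, $J$ is uniformly continuous on bounded sets, and

$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle,\qquad x,y\in X. \tag{1.1}$$

If $X$ is $q$-uniformly smooth with $1<q\le2$, then $J$ is Hölder continuous of order $q-1$ on bounded sets. If $q=2$, there is also a constant $K$ such that

$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+K\|y\|^2,\qquad x,y\in X. \tag{1.2}$$

See [5, 21] for these facts. Hilbert spaces satisfy (1.2) with $K=1$.

A mapping $G$ is *$k$-inverse strongly accretive*, where $k>0$, if

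$$\langle Gx-Gy,J(x-y)\rangle\ge k\|Gx-Gy\|^2$$

on its domain. It is then $1/k$-Lipschitz. A mapping $T:C\to C$ is *strictly pseudocontractive* [3] if $I-T$ is $k$-inverse strongly accretive for some $k$. In a Hilbert space, a $\lambda$-strict pseudocontraction has $k=(1-\lambda)/2$.

A mapping $S:C\to C$ is a *Meir–Keeler contraction* if for each $\epsilon>0$ there is $\delta>0$ such that $\|x-y\|<\epsilon+\delta$ implies $\|Sx-Sy\|<\epsilon$. Such a mapping is nonexpansive and has a unique fixed point [13].

An operator $B:X\rightrightarrows X$ is *accretive* if $\langle x'-y',J(x-y)\rangle\ge0$ whenever $x'\in Bx$ and $y'\in By$. It is *$m$-accretive* if, in addition, $I+hB$ is onto for all $h>0$. Its resolvents $R_h=(I+hB)^{-1}$ are then nonexpansive, and the resolvent identity [2] gives

$$\|R_hx-R_{h'}x\|\le|1-h'/h|\,\|x-R_hx\|. \tag{1.3}$$

We call the data $(C,T,A,B,S)$ *admissible* if

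- $T:C\to C$, and $F:=I-T$ is $k$-inverse strongly accretive;
- $A:X\to X$ is $\kappa$-inverse strongly accretive;
- $B$ is $m$-accretive and $Dom(B)\subset C$;
- $S$ is a Meir–Keeler contraction on $C$;
- $\Omega:=(A+B)^{-1}(0)\cap Fix(T)\neq\emptyset$.

Cho, Latif and Qin [7] considered the following descendant of Halpern's iteration [9]: $x_1\in C$ and

$$\begin{cases}z_n=\alpha_nSx_n+(1-\alpha_n)\big(\beta_nx_n+(1-\beta_n)Tx_n\big),\\ y_n\in C,\qquad\|y_n-R_{h_n}(z_n-h_nAz_n)\|\le\mu_n,\\ x_{n+1}=\gamma_ny_n+(1-\gamma_n)x_n.\end{cases}\tag{1.4}$$

We write $\tau_n=1-\beta_n$. Their theorems give strong convergence to a point of $\Omega$ in Hilbert spaces, for slowly varying steps $\tau_n,h_n$ that stay away from zero (see Remark 2.6). The proof depends on the nonexpansiveness of $I-\tau_nF$ and $I-h_nA$.

Small forward steps remain nonexpansive in 2-uniformly smooth spaces [1, 22], and much of the Banach space theory rests on this fact. It is not available in $L^p$ for $1<p<2$. López, Martín-Márquez, Wang and Xu [11] work in uniformly convex, $q$-uniformly smooth spaces with inverse strong accretivity of order $q$, a stronger hypothesis on the operator when $q<2$; see also Song and Ceng [17]. Another approach imposes a further condition on the norm [8], but Sipoş [16] showed that a condition of this type characterizes 2-uniform smoothness.

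One may instead let the steps vanish and use only the bound $1+O(t^2)$, which holds for every Lipschitz accretive mapping. This underlies Bruck's regularized iteration [4] and its Banach space version by Chidume and Zegeye [6], which treats one Lipschitz pseudocontraction. In our notation it requires $\tau_n^2=o(\alpha_n)$. For $\tau_n=n^{-a}$ and $\alpha_n=n^{-b}$ it covers $a<b<\min\{1,2a\}$.

In this article we keep the quadratic definitions above and prove strong convergence of (1.4) in every uniformly smooth space. We show that a forward step of length $t$ has Lipschitz constant $1+o(t^3)$. In a $q$-uniformly smooth space with $q<2$ the constant is $1+O(t^{(4-q)/(2-q)})$. This error term is the product of $t^2$ and the term $t^{q/(2-q)}$ that the usual smoothness inequality yields (Theorem 2.1). We obtain one convergence theorem for slowly varying parameters (Theorem 2.2) and one, in uniformly convex spaces, with no condition on their variation (Theorem 2.3). When $\tau_n$ and $h_n$ have the same power order and $\alpha_n$ is also a power, the resulting conditions are necessary and sufficient in $\ell^p$ and $L^p(0,1)$, $1<p<2$, and for the class of all uniformly smooth spaces (Theorem 2.4). Necessity is not claimed for general sequences.

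We need four known lemmas and three auxiliary ones.

**Lemma 1.1** ([14]). *Let $N:C\to C$ be nonexpansive with a fixed point. There is a unique sunny nonexpansive retraction $Q$ of $C$ onto $Fix(N)$. For $u\in C$, the solution of $v_\sigma=\sigma u+(1-\sigma)Nv_\sigma$ converges in norm to $Qu$ as $\sigma\downarrow0$.*

**Lemma 1.2** ([18]). *Let $\{x_n\},\{y_n\}$ be bounded and $x_{n+1}=\gamma_ny_n+(1-\gamma_n)x_n$, where $0<\liminf\gamma_n\le\limsup\gamma_n<1$. If $\limsup(\|y_{n+1}-y_n\|-\|x_{n+1}-x_n\|)\le0$, then $y_n-x_n\to0$.*

**Lemma 1.3** ([19]). *Let $S$ be a Meir–Keeler contraction on $C$ and let $\epsilon>0$. There is $\rho\in(0,1)$ such that $\|Sx-Sy\|\le\rho\|x-y\|$ whenever $\|x-y\|\ge\epsilon$. Hence $\|Sx-Sy\|\le\rho\|x-y\|+(1-\rho)\epsilon$ for all $x,y\in C$.*

**Lemma 1.4** ([10]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-s_n)a_n+s_nb_n+\sigma_n$, where $s_n\in[0,1]$, $\sum s_n=\infty$, $\limsup b_n\le0$, $\sigma_n\ge0$ and $\sum\sigma_n<\infty$. Then $a_n\to0$.*

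A nonnegative sequence $\{e_n\}$ is *negligible with respect to* $\{s_n\}$ if $e_n\le\epsilon_ns_n+\sigma_n$ for some nonnegative sequences with $\epsilon_n\to0$ and $\sum\sigma_n<\infty$.

**Lemma 1.5.** *Let $s_n\in[0,1]$, $s_n\to0$ and $\sum s_n=\infty$. Let $\{e_n\}$ be negligible with respect to $\{s_n\}$, let $\{b_n\}$ be bounded, and let $a_n\ge0$ satisfy*

$$a_{n+1}\le(1-s_n+e_n)a_n+s_nb_n+e_n.$$

*Then $\{a_n\}$ is bounded. Suppose that $c\ge0$ and that a tail of $\mathbb N$ is divided into consecutive finite intervals $I_i$ with $\sum_{I_i}s_n\to0$ and $\sum_{I_i}s_nb_n\le c\sum_{I_i}s_n$. Then $\limsup a_n\le c$. In particular, $\limsup a_n\le\max\{0,\limsup b_n\}$.*

*Proof.* Put $b=\sup|b_n|$. Eventually $e_n\le s_n/2+\sigma_n$, and then $m_n=\max\{a_n,2b+1\}$ satisfies $m_{n+1}\le(1+2\sigma_n)m_n$. So $\{a_n\}$ is bounded.

Let $c_1=0$ and $c_{n+1}=(1-s_n)c_n+s_nb_n$. Then $|c_n|\le b$, and Lemma 1.4 gives $(a_n-c_n)_+\to0$. Write $I_i=[m,m')$ and $S_i=\sum_{I_i}s_n$. For $m\le n\le m'$ we have $|c_n-c_m|\le2bS_i$, so

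$$c_{m'}=c_m+\sum_{I_i}s_n(b_n-c_n)\le(1-S_i)c_m+S_i(c+2bS_i).$$

Lemma 1.4 now gives $\limsup c_n\le c$. For the last assertion, use one-point intervals. □

**Lemma 1.6.** *For admissible data there is a unique sunny nonexpansive retraction $Q$ of $C$ onto $\Omega$. Given $\theta>0$ and $u\in C$, there are points $w\in Dom(B)$, arbitrarily close to $Qu$, such that $\epsilon(u-w)\in(A+B+\theta F)w$ for some $\epsilon>0$.*

*Proof.* The operator $M=A+B+\theta F$ is accretive. If $0\in Mx$ and $x^*\in\Omega$, accretivity of $A+B$ gives $\langle Fx,J(x-x^*)\rangle\le0$, so $Fx=0$. Thus $M^{-1}(0)=\Omega$.

Choose $s>0$ with $s(1/\kappa+\theta/k)<1$. For $y\in C$, the mapping $x\mapsto R_s(y-sAx-s\theta Fx)$ is a contraction of $C$. Hence $N=(I+sM)^{-1}$ is a nonexpansive self-mapping of $C$ with $Fix(N)=\Omega$. Apply Lemma 1.1 and take $w=Nv_\sigma$. Then $w\to Qu$ as $\sigma\downarrow0$, and $(\sigma/s)(u-w)=(v_\sigma-w)/s\in Mw$. □

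Since $QS$ is a Meir–Keeler contraction, there is a unique $\bar x\in\Omega$ with $\bar x=QS\bar x$. This notation is kept throughout. In a Hilbert space, $Q$ is the metric projection.

The last lemma will be used to prove sharpness. Let $\ell_2^p$ be the plane with the $p$-norm, and put

$$r=\frac{4-p}{2-p}.$$

**Lemma 1.7.** *Let $1<p<2$. There are constants $k_p,c_p>0$ with the following property. For every $t_0\in(0,1]$ there are a basis $e,f$ of $\ell_2^p$, a number $d\in(0,t_0/4]$, and invertible linear $k_p$-inverse strongly accretive mappings $L_\pm$ on $\ell_2^p$ such that*

1. *$\|\xi e+\xi'f\|$ is comparable to $|\xi|+|\xi'|$, with absolute constants;*
2. *$(I-tL_-)e=(1-td^2)e+td\,f$;*
3. *for $t>0$, the matrix of $(I-tL_-)(I-tL_+)$ in this basis has nonnegative entries and a positive first diagonal entry, and that entry is at least $1+c_pt_0^{\,r}$ when $t\ge t_0$.*

*Proof.* Implied constants depend only on $p$. Put

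$$s=\Big(\frac{(p-1)t_0}{4}\Big)^{1/(2-p)},\qquad\sigma=s^{p-1},\qquad\Gamma=(p-1)s^{p-2}=\frac4{t_0},$$

and let $e=(1,s)$, $f=(-\sigma,1)$. Then $s\le t_0/4$. The matrix with columns $e,f$ has entries of modulus at most 1 and determinant at least 1, which proves (1).

Let $\phi(t)=|t|^{p-1}\operatorname{sgn}t$ and $j(z)=(\phi(z_1),\phi(z_2))$, so that $Jz=\|z\|^{2-p}j(z)$. For $z=e+\xi f$ define

$$U(\xi)=\langle f,j(z)\rangle=\phi(s+\xi)-\sigma\phi(1-\sigma\xi),\qquad V(\xi)=\langle e,j(z)\rangle=\phi(1-\sigma\xi)+s\phi(s+\xi).$$

Then $V+\xi U=\|z\|^p$ and $U(0)=0$. Both terms of $U$ increase with $\xi$, so

$$\xi U(\xi)\ge\xi\big(\phi(s+\xi)-\phi(s)\big)\ge(p-1)\xi^2(s+|\xi|)^{p-2}. \tag{1.5}$$

We claim that $W=U-\Gamma\xi V$ satisfies

$$|W(\xi)|\lesssim s^{-1}\xi^2(s+|\xi|)^{p-2}. \tag{1.6}$$

Since $U'(0)=\Gamma(1+s^p)=\Gamma V(0)$, we have $W(0)=W'(0)=0$. For $|\xi|\le s/2$ we have $|U''|\lesssim s^{p-3}$, $|V'|\lesssim s^{p-1}$ and $|V''|\lesssim s^{p-2}$. Hence $|W''|\lesssim s^{p-3}$, and Taylor's formula gives (1.6) in this range. For $|\xi|>s/2$, Hölder continuity of $\phi$ gives $|U|\lesssim|\xi|^{p-1}$ and $|V|\lesssim1+|\xi|^{p-1}$. Therefore

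$$|W|\lesssim|\xi|^{p-1}+s^{p-2}|\xi|+s^{p-2}|\xi|^p\lesssim|\xi|^p/s,$$

which is (1.6) again.

By (1.5) and (1.6), there is $d_0\in(0,1/2]$, depending only on $p$, such that $d=d_0s$ satisfies $d|W|\le\xi U/2$ for all $\xi$. Define

$$L_\pm e=d^2e\pm d\,f,\qquad L_\pm f=\mp\Gamma d\,e+f.$$

These mappings have determinant $d^2(1+\Gamma)>0$, and (2) holds. Moreover,

$$\langle L_\pm z,j(z)\rangle=d^2\|z\|^p+(1-d^2)\xi U\pm dW\ge d^2\|z\|^p+\tfrac14\xi U.$$

Since $\|z\|\gtrsim1+|\xi|$, (1.5) gives $\langle L_\pm z,Jz\rangle\gtrsim d^2+\xi^2$. Since $\Gamma d\le1$, we also have $\|L_\pm z\|\lesssim d+|\xi|$. Thus $\langle L_\pm z,Jz\rangle\ge k_p\|L_\pm z\|^2$. Homogeneity and continuity extend this inequality to every $z$.

Finally, the matrix in (3) is

$$\begin{pmatrix}(1-td^2)^2+t^2\Gamma d^2&t^2\Gamma d(1-d^2)\\ t^2d(1-d^2)&(1-t)^2+t^2\Gamma d^2\end{pmatrix}.$$

For $t\ge t_0$ we have $t\Gamma\ge4$. The first diagonal entry is then at least $1+2t_0d^2=1+c_pt_0^{\,r}$, where $c_p$ depends only on $p$. □

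## 2. Main results

We begin with the forward step. For $t\ge0$ define

$$\omega(t)=\sup\big(\|w-tLw\|-1\big).$$

The supremum is over all subspaces $E\subset X$, all linear 1-inverse strongly accretive mappings $L:E\to X$, and all unit vectors $w\in E$ with $Lw\in E$. The function $\omega$ depends only on $X$, and $0\le\omega(t)\le t$.

**Theorem 2.1.** *Let $X$ be uniformly smooth.*

(i) *Let $D\subset X$ be convex and let $G:D\to X$ be $k$-inverse strongly accretive, with $Gx-Gy\in\operatorname{span}(D-D)$ for all $x,y\in D$. Then $I-tG$ is $(1+\omega(t/k))$-Lipschitz for every $t\ge0$. This applies to $A$ and $F$ for all admissible data.*

(ii) *As $t\downarrow0$, $\omega(t)=o(t^3)$. If $X$ is $q$-uniformly smooth with $1<q<2$, then $\omega(t)=O(t^{(4-q)/(2-q)})$. If (1.2) holds, then $\omega=0$ on $[0,2/K]$.*

*Proof.* (i) Replacing $G$ by $kG$, we may assume that $k=1$. For $z\in X$, the set

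$$\mathcal V(z)=\{v:\langle v,Jz\rangle\ge\|v\|^2\}$$

is closed and convex and lies in the ball of radius $\|z\|$ about the origin. Also $\mathcal V(sz)=s\mathcal V(z)$ for real $s$.

Fix $x\ne y$ in $D$. Choose a polytope $P\subset D$ containing $x,y$ such that $Gx-Gy\in E:=\operatorname{span}(P-P)$. Take points $x^i\to x$ and $y^i\to y$ in the relative interior of $P$. Convolve $G|_P$ with a smooth probability density on $E$ of sufficiently small support. This gives a smooth mapping $G_i$ on a relative neighbourhood of $[y^i,x^i]$ with $\|G_i-G\|\le1/i$ there.

By convexity of the sets $\mathcal V(z)$, we have $G_ia-G_ia'\in\mathcal V(a-a')$. Hence $G_i'(a)z\in\mathcal V(z)$ for $z\in E$. The linear mappings

$$L_i=\int_0^1G_i'\big(y^i+s(x^i-y^i)\big)\,ds$$

therefore satisfy $L_iz\in\mathcal V(z)$ and $L_i(x^i-y^i)=G_ix^i-G_iy^i$. Since $E$ is finite dimensional and $X$ is reflexive, a subsequence converges pointwise weakly to a linear mapping $L:E\to X$. We have $Lz\in\mathcal V(z)$ for all $z\in E$, and $L(x-y)=Gx-Gy\in E$. The definition of $\omega$ gives the assertion.

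(ii) Let $m(\delta)=\sup\{\|Jx-Jy\|:\|x\|,\|y\|\le2,\ \|x-y\|\le\delta\}$. Then $m\le4$ and $m(\delta)\to0$ as $\delta\downarrow0$. Take $L,w$ as in the definition of $\omega$, and let $0<t\le1/2$. Put $v=Lw$, $\delta=\|v\|\le1$ and $w_t=w-tv$. Note that $\|Lv\|\le\delta$ and

$$(1+t)v=Lw_t+tL(w+v).$$

The hypothesis on $L$, applied at $w_t$, gives

$$\langle Lw_t,Jw_t\rangle\ge\|v-tLv\|^2\ge\delta^2/4.$$

Applied at $w+v$, it gives

$$\langle L(w+v),Jw_t\rangle\ge\langle L(w+v),Jw_t-J(w+v)\rangle\ge-2\delta\,m(2\delta).$$

So $(1+t)\langle v,Jw_t\rangle\ge\delta^2/4-2t\delta\,m(2\delta)$. By (1.1), $\|w_t\|^2\le1-2t\langle v,Jw_t\rangle$. It follows that

$$\|w_t\|\le1+t\big[\,2t\delta\,m(2\delta)-\delta^2/4\,\big]_+. \tag{2.1}$$

The bracket is positive only if $\delta<8t\,m(2\delta)\le32t$. In that case it is at most $2t\delta\,m(64t)-\delta^2/4\le4t^2m(64t)^2$. Thus $\omega(t)\le4t^3m(64t)^2=o(t^3)$.

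If $m(\delta)=O(\delta^{q-1})$, positivity of the bracket forces $\delta^{2-q}=O(t)$. The excess in (2.1) is then $O(t^2\delta^q)=O(t^{(4-q)/(2-q)})$. Finally, (1.2) gives $\|w_t\|^2\le1-t(2-Kt)\delta^2$ for every $t\ge0$. □

From now on, "negligible" means negligible with respect to $\{\alpha_n\}$. Both convergence theorems use the following conditions.

**(C1)** $\alpha_n\in[0,1]$, $\tau_n\in(0,1]$, $0<\gamma\le\gamma_n\le1$, and $\{h_n\}$ is positive and bounded. Moreover, $\sum\alpha_n=\infty$, $\alpha_n=o(\min\{\tau_n,h_n\})$, and $\{\mu_n\}$ is negligible.

**(C2)** For some $k'\in(0,k]$ and $\kappa'\in(0,\kappa)$, the sequence $\eta_n=\omega(\tau_n/k')+\omega(h_n/\kappa')$ is negligible.

By Theorem 2.1, (C2) holds in every uniformly smooth space if $(\tau_n+h_n)^3=O(\alpha_n)$ and $\alpha_n\to0$.

**Theorem 2.2.** *Let $X$ be uniformly smooth, let the data be admissible, and assume (C1) and (C2). Suppose that $\tau_n/h_n$ is bounded above and bounded away from zero, and that*

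$$|\tau_{n+1}-\tau_n|+|h_{n+1}-h_n|=o(h_n^2). \tag{2.2}$$

*Suppose also that one of the following holds:*

(a) *$\inf h_n>0$ and $\limsup\gamma_n<1$;*

(b) *$\alpha_n>0$ and $|\alpha_{n+1}/\alpha_n-1|=o(h_n)$.*

*Then every sequence generated by (1.4) converges in norm to $\bar x=QS\bar x$.*

*Proof.* Put $u=S\bar x$, $T_n=I-\tau_nF$ and $A_n=I-h_nA$. By Theorem 2.1, $T_n$ and $A_n$ are $(1+\eta_n)$-Lipschitz. Also $T_n(C)\subset C$, $T_n\bar x=R_{h_n}A_n\bar x=\bar x$, and $\alpha_n,\eta_n\to0$. Steps 1 and 2 use only (C1) and (C2).

*Step 1. Reduction to a constant anchor.* We follow an idea of Suzuki [19]. Denote the given sequence by $\{\tilde x_n\}$. Let $x_1=\tilde x_1$ and

$$z_n=\alpha_nu+(1-\alpha_n)T_nx_n,\qquad y_n=R_{h_n}A_nz_n,\qquad x_{n+1}=\gamma_ny_n+(1-\gamma_n)x_n. \tag{2.3}$$

Suppose that $x_n\to\bar x$, and put $d_n=\|\tilde x_n-x_n\|$. Given $\epsilon>0$, Lemma 1.3 yields $\|S\tilde x_n-u\|\le\rho d_n+(1-\rho)\epsilon+\|x_n-\bar x\|$. Hence

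$$d_{n+1}\le(1+\eta_n)^2\Big[\big(1-(1-\rho)\alpha_n\gamma_n\big)d_n+\alpha_n\gamma_n\big((1-\rho)\epsilon+\|x_n-\bar x\|\big)\Big]+\mu_n.$$

By Lemma 1.5, $\limsup d_n\le\epsilon$. It therefore suffices to study (2.3).

*Step 2. The basic inequality.* We have

$$\|x_{n+1}-\bar x\|\le(1+\eta_n)^2\big[(1-\alpha_n\gamma_n)\|x_n-\bar x\|+\alpha_n\gamma_n\|u-\bar x\|\big].$$

By Lemma 1.5, $\{x_n\}$ is bounded, and hence so are $\{z_n\}$ and $\{y_n\}$. Define $g_n=\langle u-\bar x,J(z_n-\bar x)\rangle$ and the nonnegative numbers

$$\begin{aligned}\Delta_n^1&=(1+\eta_n)^2\|x_n-\bar x\|^2-\|T_nx_n-\bar x\|^2,\\ \Delta_n^2&=(1+\eta_n)^2\|z_n-\bar x\|^2-\|A_nz_n-A_n\bar x\|^2,\\ \Delta_n^3&=\|A_nz_n-A_n\bar x\|^2-\|y_n-\bar x\|^2.\end{aligned}$$

Put $\Delta_n=(1-\alpha_n)\Delta_n^1+\Delta_n^2+\Delta_n^3$. By (1.1), $\|z_n-\bar x\|^2\le(1-\alpha_n)\|T_nx_n-\bar x\|^2+2\alpha_ng_n$. Convexity of the squared norm now gives

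$$\|x_{n+1}-\bar x\|^2\le(1-\alpha_n\gamma_n)\|x_n-\bar x\|^2+\gamma_n(2\alpha_ng_n-\Delta_n)+O(\eta_n). \tag{2.4}$$

*Step 3. Averages of $g_n$.* We compare the iterates with the curve of Lemma 1.1, in the spirit of [15]. For a finite interval $I\subset\mathbb N$, put $\ell(I)=\sum_I\gamma_nh_n$. Call $I$ an *$L$-block* if $L\le\ell(I)\le L+\sup h_n$. Since $\sum h_n=\infty$, an $L$-block starts at every index.

By (2.2), the increments of $\log h_n$ and $\log\tau_n$ are $o(h_n)$. So, for fixed $L$, their oscillations on an $L$-block $I$ tend to zero as $\min I\to\infty$.

We claim that for each $\zeta>0$ there is $L\ge1$ such that

$$\sum_I\gamma_nh_ng_n\le\zeta\,\ell(I)\quad\text{for all $L$-blocks $I$ with $\min I$ large.} \tag{2.5}$$

Suppose not. Then there are intervals $I_i$ violating the inequality in (2.5), with $\ell(I_i)\to\infty$ and $\min I_i\to\infty$, on which the two oscillations tend to zero. After passing to a subsequence,

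$$h_n\to h\ge0,\qquad\tau_n/h_n\to\theta>0,$$

uniformly for $n\in I_i$ as $i\to\infty$. In the rest of this step, limits refer to these indices.

We shall find $w,w'\in C$ and $c>0$, with $w'$ as close to $\bar x$ as we wish, such that

$$\|y_n-w\|^2\le\|x_n-w\|^2-c\,h_n\langle u-w',J(z_n-w')\rangle+o(h_n). \tag{2.6}$$

This gives a contradiction. Indeed, choose $w'$ so close to $\bar x$ that the pairing in (2.6) differs from $g_n$ by at most $\zeta/2$ for all $n$. Then

$$\|x_{n+1}-w\|^2\le\|x_n-w\|^2-c\gamma_nh_n\big(g_n-\zeta/2-o(1)\big).$$

Summing over $I_i$ gives $c(\zeta/2-o(1))\ell(I_i)\le\sup_n\|x_n-w\|^2$, which is impossible.

*Case 1: $h=0$.* Here $\eta_n=o(h_n)$ by Theorem 2.1(ii). By Lemma 1.6, choose $w$ close to $\bar x=Qu$ with

$$\xi:=\epsilon(u-w)=Aw+w^*+\theta Fw,\qquad w^*\in Bw.$$

Then $w=R_{h_n}(w+h_nw^*)$, and

$$A_nT_nw=w+h_nw^*-h_n\xi+o(h_n),\qquad A_nz_n=A_nT_nx_n+o(h_n).$$

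With $v_n=A_nT_nx_n-A_nT_nw$, it follows that $\|y_n-w\|\le\|v_n-h_n\xi\|+o(h_n)$. Moreover, $\|v_n\|\le\|x_n-w\|+o(h_n)$ and $v_n-h_n\xi=z_n-w+o(1)$. By (1.1) and uniform continuity of $J$,

$$\|y_n-w\|^2\le\|x_n-w\|^2-2h_n\langle\xi,J(z_n-w)\rangle+o(h_n).$$

This is (2.6) with $w'=w$ and $c=2\epsilon$.

*Case 2: $h>0$.* Put $\tau=\theta h\in(0,1]$ and $h^+=\kappa h/\kappa'>h$. Since $\eta_n\to0$, Theorem 2.1(i) and passage to the limit show that $T_*=I-\tau F$, $I-hA$ and $I-h^+A$ are nonexpansive. So $G=R_h(I-hA)$ and $N=T_*G$ are nonexpansive self-mappings of $C$.

We check that $Fix(N)=\Omega$. Clearly $\Omega\subset Fix(N)$. Let $z=Nz$ and $y=Gz$. The convex function $\varphi(s)=\|z-\bar x-s(Az-A\bar x)\|^2$ satisfies $\varphi(h^+)\le\varphi(0)$ and

$$\varphi(0)=\|z-\bar x\|^2\le\|y-\bar x\|^2\le\varphi(h).$$

If $Az\ne A\bar x$, then $\varphi'(0)<0$, and convexity would give $\varphi(h)<\varphi(0)$. Hence $Az=A\bar x$. Now $(z-y)/h-A\bar x\in By$ and $-A\bar x\in B\bar x$, so $\langle z-y,J(y-\bar x)\rangle\ge0$. Since $z-y=-\tau Fy$, this forces $Fy=0$. Thus $z=y\in\Omega$.

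By Lemma 1.1, the solution of $w'=\sigma u+(1-\sigma)Nw'$ is close to $\bar x$ for small $\sigma$. Put $w=Gw'$ and $\epsilon=\sigma/(1-\sigma)$. Then $T_*w=w'-\epsilon(u-w')$, and therefore

$$z_n-w'=T_*x_n-T_*w-\epsilon(u-w')+o(1).$$

By (1.3), $\|y_n-w\|\le\|z_n-w'\|+o(1)$. Inequality (1.1) now gives (2.6) with $c=2\epsilon/h$. The claim (2.5) is proved.

*Step 4. Conclusion.* Assume (a). By (1.3) and (2.2), $\|y_{n+1}-y_n\|\le\|x_{n+1}-x_n\|+o(1)$. Lemma 1.2 yields $x_{n+1}-x_n\to0$. Hence $z_{n+1}-z_n\to0$ and $g_{n+1}-g_n\to0$. For fixed $L$, the $L$-blocks have boundedly many elements, so (2.5) implies $\limsup g_n\le0$. By (2.4) and Lemma 1.5, $x_n\to\bar x$.

Assume (b). Fix $\zeta>0$, take $L$ from (2.5), and divide $\mathbb N$ into consecutive $L$-blocks $I_i$. The oscillation of $\log(\alpha_n/h_n)$ on $I_i$ tends to zero, and $\alpha_n/h_n\to0$. Since $\{g_n\}$ is bounded, (2.5) gives

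$$\sum_{I_i}\alpha_n\gamma_n\to0,\qquad\sum_{I_i}\alpha_n\gamma_ng_n\le2\zeta\sum_{I_i}\alpha_n\gamma_n\quad\text{for large }i.$$

By (2.4) and Lemma 1.5, $\limsup\|x_n-\bar x\|^2\le4\zeta$. As $\zeta$ is arbitrary, the proof is complete. □

Next we dispense with all conditions on the variation of the parameters when $X$ is also uniformly convex. The argument is of the type introduced by Maingé [12]. Let $\delta_X$ denote the modulus of convexity.

**Theorem 2.3.** *Let $X$ be uniformly smooth and uniformly convex, and let the data be admissible. Assume (C1), and assume (C2) with $k'<k$. If $\alpha_n=o(\delta_X(ch_n))$ for every sufficiently small $c>0$, then every sequence generated by (1.4) converges in norm to $\bar x$.*

*Proof.* We use Steps 1 and 2 above. By (2.4) and Lemma 1.5, it suffices to show that for each $\zeta>0$ we eventually have $2\alpha_ng_n-\Delta_n\le2\zeta\alpha_n$. Suppose that this fails along a subsequence, to which all limits below refer. Then $g_n>\zeta$ and $\Delta_n=O(\alpha_n)$.

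First, $Fx_n\to0$. To see this, put $\varphi_n(s)=\|x_n-\bar x-sFx_n\|^2$ and $\nu=k/k'>1$. Theorem 2.1 gives $\varphi_n(\nu\tau_n)\le(1+\eta_n)^2\varphi_n(0)$. Suppose that $\|Fx_n\|\ge\epsilon>0$ infinitely often. By (1.1) and uniform continuity of $J$, there is $s_0>0$ such that, for those $n$,

$$\varphi_n(s)\le\varphi_n(0)-k\epsilon^2s\qquad(0\le s\le s_0).$$

Write $\tau_n$ as a convex combination of $\min\{s_0,\tau_n\}$ and $\nu\tau_n$. The weight of the first point is at least $1-1/\nu$. So

$$\Delta_n^1\ge(1-1/\nu)k\epsilon^2\min\{s_0,\tau_n\},$$

which contradicts $\Delta_n^1=O(\alpha_n)=o(\tau_n)$. The same argument for $\Delta_n^2$, with $\nu=\kappa/\kappa'$, gives $Az_n-A\bar x\to0$.

Let $y_n^*=(A_nz_n-y_n)/h_n\in By_n$, and put $v_n=A_nz_n-A_n\bar x$ and $v_n'=y_n-\bar x$. Then $v_n-v_n'=h_n(y_n^*+A\bar x)$. Since $g_n>\zeta$, the norms $\|z_n-\bar x\|$ stay away from zero, and hence so do the norms $\|v_n\|$ for large $n$. Accretivity of $B$ gives $\|v_n'\|\le\|v_n\|$ and $\|v_n'\|\le\|(v_n+v_n')/2\|$. Therefore

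$$\Delta_n^3\ge\|v_n\|^2\,\delta_X\big(h_n\|y_n^*+A\bar x\|/\|v_n\|\big).$$

The hypothesis on $\alpha_n$ forces $y_n^*+A\bar x\to0$.

It follows that $z_n-y_n=h_n(y_n^*+Az_n)\to0$. Also $z_n-x_n\to0$. So $y_n^*+Ay_n+Fy_n$ belongs to $(A+B+F)y_n$ and tends to zero. For $w$ as in Lemma 1.6 with $\theta=1$, accretivity gives $\limsup\langle u-w,J(y_n-w)\rangle\le0$. Letting $w\to\bar x$, we obtain $\limsup g_n\le0$, a contradiction. □

We now determine the exact range for power laws. Fix $\tau\in(0,1]$, $h>0$, $\alpha\in(0,1)$, $a\ge0$, $b>0$, and a sequence $\gamma_n\in[\gamma,1]$ with $\gamma>0$. Let

$$\tau_n=\tau n^{-a},\qquad h_n=hn^{-a},\qquad\alpha_n=\alpha n^{-b}. \tag{2.7}$$

Say that (1.4) is *convergent in $X$* if $x_n\to\bar x$ for all admissible data in $X$ (with arbitrary $k,\kappa>0$), all starting points and all negligible errors.

**Theorem 2.4.** *Let the parameters be given by (2.7).*

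(i) *Let $X=\ell^p$ or $X=L^p(0,1)$, where $1<p<2$. Then (1.4) is convergent in $X$ if and only if*

$$a<b\le1\qquad\text{and}\qquad b<\frac{4-p}{2-p}\,a.$$

(ii) *The algorithm (1.4) is convergent in every uniformly smooth space if and only if $a<b\le\min\{1,3a\}$.*

(iii) *Let $X$ be as in (i), and let $a<b\le1$ and $b\ge\frac{4-p}{2-p}a$. Then there are admissible data with $C=X$, $B=0$ and linear $T,A,S$ for which (1.4), computed exactly, has an unbounded orbit. If $b>\frac{4-p}{2-p}a$, the constants $k$ and $\kappa$ may be prescribed arbitrarily.*

*Proof. Sufficiency.* In both (i) and (ii) we have $0<a<b\le1$. So (C1), (2.2) and condition (b) of Theorem 2.2 hold. The spaces in (i) are $p$-uniformly smooth, so Theorem 2.1 gives $\eta_n=O(n^{-ra})=o(\alpha_n)$. In (ii) it gives $\eta_n=o(n^{-3a})=o(\alpha_n)$. Theorem 2.2 applies.

*Necessity of $a<b\le1$.* Take $C=X$ and $A=B=0$, and compute exactly. If $b>1$, let $T=I$ and $S=0$. Then $\bar x=0$, while $x_{n+1}=(1-\alpha_n\gamma_n)x_n$ does not tend to zero for $x_1\ne0$.

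If $b\le a$, let $T=0$ and $S\equiv u=x_1\ne0$. Again $\bar x=0$. Here $x_n=\xi_nu$ with $\xi_n\ge0$ and

$$\xi_{n+1}-\xi_n=\gamma_n\big(\alpha_n(1-\xi_n)-(1-\alpha_n)\tau_n\xi_n\big).$$

Since $\tau_n=O(\alpha_n)$, the assumption $\xi_n\to0$ would make $\{\xi_n\}$ eventually strictly increasing, which is absurd.

The remaining necessity in (i) follows from (iii). So does that in (ii), because $r\downarrow3$ as $p\downarrow1$.

*Proof of (iii).* We regard $\ell^p$ as the $\ell^p$-sum of planes $\ell_2^p$, each with a basis $e_j,f_j$ from Lemma 1.7. Each plane will amplify the iterates over a range of indices, and $S$ will pass the gain to the next plane. By Lemma 1.7(1), there is $\rho>0$, independent of the choice of these bases, such that

$$S\Big(\sum_j(\xi_je_j+\xi_j'f_j)\Big)=\rho\sum_j\xi_je_{j+1}$$

has norm at most $1/2$. Choose $\Lambda>0$ so large that

$$\frac{\rho}{2\Lambda}\big(\exp(\Lambda\gamma\alpha/4)-1\big)\ge2. \tag{2.8}$$

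Put $t_n=\vartheta n^{-a}$. Choose $\vartheta>0$ and $j_0$ such that, for all $j\ge j_0$ and $n\ge2^{j_0}$,

$$c_p\,t_{2^{j+2}}^{\,r}\ge2(\Lambda+1)2^{-bj},\qquad\max\{1,\vartheta\}\,t_{2^{j+1}}\le1,\qquad\max\{2,\Lambda\}\,\alpha_n\le1. \tag{2.9}$$

If $b>ra$, any $\vartheta\in(0,1]$ works with $j_0$ large. If $b=ra$, then $a>0$, and we take first $\vartheta$ and then $j_0$ large.

Index the planes by $j\ge j_0$, and in the $j$th plane apply Lemma 1.7 with $t_0=t_{2^{j+1}}$. Let $L_\pm$ now denote the direct sums of the resulting mappings. They are $k_p$-inverse strongly accretive. Indeed, for $z=(z_j)$ with $\|z\|=1$, Hölder's inequality gives

$$\langle L_\pm z,Jz\rangle\ge k_p\sum_{z_j\ne0}\|z_j\|^{p-2}\|L_\pm z_j\|^2\ge k_p\Big(\sum_j\|L_\pm z_j\|^p\Big)^{2/p}.$$

Set $T=I-(\vartheta/\tau)L_+$, $A=(\vartheta/h)L_-$ and $B=0$. These data are admissible, with $\Omega=\{0\}$, $k=\tau k_p/\vartheta$ and $\kappa=hk_p/\vartheta$. When $b>ra$, taking $\vartheta$ small makes $k$ and $\kappa$ exceed any prescribed values.

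The exact iteration is

$$x_{n+1}=(1-\gamma_n)x_n+\gamma_n(1-\alpha_n)(I-t_nL_-)(I-t_nL_+)x_n+\gamma_n\alpha_n(I-t_nL_-)Sx_n.$$

Start at $x_1=e_{j_0}$, and let $\xi_{j,n}$ be the coefficient of $e_j$ in $x_n$. By (2.9), the number $d$ of Lemma 1.7 satisfies $t_nd^2\le1/2$ in every plane and for every $n$. By parts (2) and (3) of that lemma, all coefficients of $x_n$ are nonnegative, and $\xi_{j_0,n}>0$.

Let $2^j\le n<2^{j+1}$ with $j\ge j_0$. In planes $j$ and $j+1$, the first diagonal entry of $(I-t_nL_-)(I-t_nL_+)$ is at least $1+2(\Lambda+1)\alpha_n$, by (2.9). After multiplication by $1-\alpha_n$ it is still at least $1+\Lambda\alpha_n$. Hence $\xi_{j,n+1}\ge\xi_{j,n}$, and

$$\xi_{j+1,n+1}\ge(1+\Lambda\alpha_n\gamma_n)\xi_{j+1,n}+\tfrac\rho2\alpha_n\gamma_n\,\xi_{j,2^j}.$$

Since $b\le1$, the sum of $\alpha_n\gamma_n$ over this range of $n$ is at least $\gamma\alpha/2$. Using $1+s\ge\exp(s/2)$ on $[0,1]$ and (2.8), we get

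$$\xi_{j+1,2^{j+1}}\ge\frac{\rho}{2\Lambda}\Big(\prod_{2^j\le n<2^{j+1}}(1+\Lambda\alpha_n\gamma_n)-1\Big)\xi_{j,2^j}\ge2\,\xi_{j,2^j}.$$

Thus $\{x_n\}$ is unbounded.

Finally, $L^p(0,1)$ is isometric to $L^p((0,1);\ell^p)$. Let the mappings above act pointwise on this space. The same use of Hölder's inequality shows that $k$ and $\kappa$ are preserved, and the constant functions give an unbounded orbit. □

We close with some special cases. The first has steps that do not vanish.

**Corollary 2.5.** *Let $X$ satisfy (1.2), and let the data be admissible, except that $A$ need only be defined on $C$. Suppose that $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\{\mu_n\}$ is negligible, $\tau_{n+1}-\tau_n\to0$ and $h_{n+1}-h_n\to0$. Suppose also that*

$$0<\gamma\le\gamma_n\le\gamma'<1,\qquad0<\tau\le\tau_n\le\min\{1,2k/K\},\qquad0<h\le h_n\le h'<2\kappa/K.$$

*Then every sequence generated by (1.4) converges in norm to $\bar x$.*

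*Proof.* Apply Theorem 2.2(a) with $k'=k$ and $\kappa'=Kh'/2$, so that $\eta_n=0$. Values of $A$ outside $C$ were needed only to apply Theorem 2.1(i). Here the required Lipschitz bounds follow directly from (1.2). □

**Remark 2.6.** In a Hilbert space, with $K=1$ and $k=(1-\lambda)/2$, these are the hypotheses of [7, Theorems 2.1 and 2.2], apart from two points.

First, the assumption $Dom(B)\subset C$ is not made in [7], where the existence of $y_n$ is assumed instead. In a Hilbert space it can be removed by passing to $C=X$. Extend $I-2\kappa A$ by Kirszbraun's theorem, and extend $S$ and $\lambda I+(1-\lambda)T$ by composing them with the projection onto $C$. This changes neither $\Omega$ nor the iterates.

Second, the statements in [7] allow $\gamma_n=1$, although their proof uses Lemma 1.2. In that generality they fail (compare [20]). On $\mathbb R$, take $T=-I$, $A=B=0$, $S\equiv1$, $\beta_n=\lambda=0$ and $\gamma_n=1$. Let $\alpha_n=1/n$ for even $n$ and $\alpha_n=0$ for odd $n$. Then $x_{2n+1}\to1$, whereas $\Omega=\{0\}$. Theorems 2.2(b) and 2.3 give conditions under which $\gamma_n=1$ is allowed.

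In $L^p$ with $1<p<2$, the modulus of convexity is bounded below by a multiple of $\epsilon^2$. Theorems 2.1 and 2.3 therefore give the following result.

**Corollary 2.7.** *Let $X$ be an $L^p$ space with $1<p<2$, and let the data be admissible. Assume (C1), and suppose that*

$$(\tau_n+h_n)^{(4-p)/(2-p)}=o(\alpha_n),\qquad\alpha_n=o(h_n^2).$$

*Then every sequence generated by (1.4) converges in norm to $\bar x$.*

The two displayed conditions are compatible because the exponent exceeds 2. The classical bound $1+O(t^2)$ would leave no admissible $\alpha_n$.

Finally, suppose that there is a sunny nonexpansive retraction $Q_C$ of $X$ onto $C$. For $x\in C$ let $Bx=\{v:\langle v,J(y-x)\rangle\le0\ \text{for all }y\in C\}$. Then $B$ is $m$-accretive, $R_h=Q_C$ for all $h>0$, and

$$(A+B)^{-1}(0)=VI(C,A):=\{x\in C:\langle Ax,J(y-x)\rangle\ge0\ \text{for all }y\in C\}.$$

**Corollary 2.8.** *Let $C$ be a sunny nonexpansive retract of the uniformly smooth space $X$. Let $T,A,S$ be as in the definition of admissible data, and suppose that $VI(C,A)\cap Fix(T)\ne\emptyset$. Let the parameters satisfy (2.7) with $a<b\le\min\{1,3a\}$, and let $\{\mu_n\}$ be negligible. Then (1.4), with $Q_C$ in place of $R_{h_n}$, converges in norm to $\bar x=QS\bar x$, where $Q$ is the sunny nonexpansive retraction of $C$ onto $VI(C,A)\cap Fix(T)$.*

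## References

[1] K. Aoyama, H. Iiduka, W. Takahashi, *Weak convergence of an iterative sequence for accretive operators in Banach spaces*, Fixed Point Theory Appl., **2006** (2006), Article ID 35390.

[2] V. Barbu, *Nonlinear semigroups and differential equations in Banach spaces*, Noordhoff, Leiden, (1976).

[3] F. E. Browder, W. V. Petryshyn, *Construction of fixed points of nonlinear mappings in Hilbert space*, J. Math. Anal. Appl., **20** (1967), 197–228.

[4] R. E. Bruck, *A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space*, J. Math. Anal. Appl., **48** (1974), 114–126.

[5] C. E. Chidume, *Geometric properties of Banach spaces and nonlinear iterations*, Lecture Notes in Math. 1965, Springer, London, (2009).

[6] C. E. Chidume, H. Zegeye, *Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps*, Proc. Amer. Math. Soc., **132** (2004), 831–840.

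[7] S. Y. Cho, A. Latif, X. Qin, *Regularization iterative algorithms for monotone and strictly pseudocontractive mappings*, J. Nonlinear Sci. Appl., **9** (2016), 3909–3919.

[8] P. Cholamjiak, S. Suantai, *Weak convergence theorems for a countable family of strict pseudocontractions in Banach spaces*, Fixed Point Theory Appl., **2010** (2010), Article ID 632137.

[9] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

[10] L. S. Liu, *Ishikawa and Mann iterative process with errors for nonlinear strongly accretive mappings in Banach spaces*, J. Math. Anal. Appl., **194** (1995), 114–125.

[11] G. López, V. Martín-Márquez, F. Wang, H.-K. Xu, *Forward-backward splitting methods for accretive operators in Banach spaces*, Abstr. Appl. Anal., **2012** (2012), Article ID 109236.

[12] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16** (2008), 899–912.

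[13] A. Meir, E. Keeler, *A theorem on contraction mappings*, J. Math. Anal. Appl., **28** (1969), 326–329.

[14] S. Reich, *Strong convergence theorems for resolvents of accretive operators in Banach spaces*, J. Math. Anal. Appl., **75** (1980), 287–292.

[15] N. Shioji, W. Takahashi, *Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces*, Proc. Amer. Math. Soc., **125** (1997), 3641–3645.

[16] A. Sipoş, *A note on the Mann iteration for $k$-strict pseudocontractions in Banach spaces*, arXiv:1605.02237, (2016).

[17] Y.-L. Song, L.-C. Ceng, *Convergence theorems for accretive operators with nonlinear mappings in Banach spaces*, Abstr. Appl. Anal., **2014** (2014).

[18] T. Suzuki, *Strong convergence of Krasnoselskii and Mann's type sequences for one-parameter nonexpansive semigroups without Bochner integrals*, J. Math. Anal. Appl., **305** (2005), 227–239.

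[19] T. Suzuki, *Moudafi's viscosity approximations with Meir-Keeler contractions*, J. Math. Anal. Appl., **325** (2007), 342–352.

[20] T. Suzuki, *Reich's problem concerning Halpern's convergence*, Arch. Math. (Basel), **92** (2009), 602–613.

[21] Z.-B. Xu, G. F. Roach, *Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces*, J. Math. Anal. Appl., **157** (1991), 189–210.

[22] H. Zhou, *Convergence theorems for $\lambda$-strict pseudo-contractions in 2-uniformly smooth Banach spaces*, Nonlinear Anal., **69** (2008), 3160–3173.
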